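# Finite-Range Metriplectic Systems at Linear Cost: Localizing the Second Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural metriplectic systems conserve energy and produce entropy by construction, at a cost quadratic in the size of the state. It is shown that linear cost suffices for finite-range systems on graphs of bounded degree, provided the energy and entropy gradients are bounded away from zero at every node. The model is a sum of small metriplectic elements of radius $R$, and its operator error $O(R^{-2})$ is optimal. If the graph satisfies volume doubling and a Poincaré inequality, and the dissipation is coercive apart from energy conservation, then a fixed radius gives an *exact* representation.

A nonlinear version of this result assumes no metriplectic structure. On such graphs, with on-site concave entropy, every finite-range dynamics that conserves energy and has coercive total entropy production obeys a local second law. It has a finite-range metriplectic form if and only if its equilibrium energy flux can be chosen proportional to the squared temperature. When that flux vanishes, a network exists whose trajectory error bound depends on mesh size and time only through a scale-invariant integral of the true solution. As in earlier general architectures, the Jacobi identity is not imposed.

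## 1 Introduction

A metriplectic, or GENERIC, system (Morrison, 1986; Grmela and Öttinger, 1997) is generated by an energy $E$, an entropy $S$ and two matrix fields:
$$\dot x=L\nabla E+M\nabla S,\qquad L^\top=-L,\quad M^\top=M\succeq0,\quad L\nabla S=M\nabla E=0.\tag{1}$$
These conditions give $\dot E=0$ and $\dot S\ge0$. Throughout this paper, "metriplectic" means (1).

The neural metriplectic systems (NMS) of Gruber et al. (2025) enforce (1) by conjugating learnable matrices with the projectors onto $\nabla S^\perp$ and $\nabla E^\perp$. This captures all nondegenerate data, but the matrices are dense. Its authors identify scaling to realistic three-dimensional problems as the main limitation of NMS and of the competing methods.

Large physical models are usually local, so it is natural to put a small NMS on each patch of a mesh and add the results, as in finite element assembly. The sum satisfies (1). The difficulty is to determine what is lost. In (1) only the *total* entropy must increase, whereas in an assembled model each element must produce entropy. The question is therefore whether a global second law implies a local one. Nonequilibrium thermodynamics normally takes the local form as a postulate (de Groot and Mazur, 1962).

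**Contributions.**

1. Assembled NMS approximate all local, nondegenerate metriplectic data on graphs of bounded degree, at linear cost and with optimal dependence on the element radius. For coercive dissipation on meshes, assembly is exact at a radius independent of the mesh size (Theorem 3.4, Proposition 3.7).
2. For on-site concave entropy on meshes, energy conservation and a coercive global second law imply a local second law. The only obstruction to a local metriplectic form is then the equilibrium energy flux (Theorem 3.5).
3. When this flux vanishes, the error estimate has no factor exponential in time, and it is stable under diffusive mesh refinement (Theorem 3.8).
4. Exact assembly can fail without the Poincaré inequality, without coercivity, or with three conserved fields in three dimensions (Section 5).

## 2 Previous and Related Work

**General metriplectic architectures.** GNODE (Lee et al., 2021) and GFINNs (Zhang et al., 2022) enforce (1) at up to cubic cost, and NMS at quadratic cost. The quadratic count of Gruber et al. (2025) concerns arbitrary operators, so it does not conflict with the results here. Representations of systems with first integrals and Lyapunov functions, without locality, go back at least to McLachlan et al. (1999).

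**Scalable architectures.** Gruber et al. (2023) obtain linear scaling on graphs for particular brackets. Tierz et al. (2024) use a nodewise thermodynamic bias in graph networks. Sulskis and Ravi (2026) place Fourier multipliers between global rank-one projections. These works select a tractable model class. The present question is whether a tractable class exhausts the local systems.

**Local decompositions of positive matrices.** Every positive semidefinite matrix with a given sparsity pattern splits into positive clique terms exactly when the pattern is chordal (Agler et al., 1988). Grids in two or more dimensions are not chordal. Ozawa (2016) treats sums of squares for translation-invariant operators that annihilate constants. Local positive splittings are also used in domain decomposition (Al Daas and Grigori, 2019). Here the coefficients may vary arbitrarily between nodes and depend nonlinearly on the state.

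**Tools.** The proofs use Lipschitz truncation (Acerbi and Fusco, 1984; Hajłasz and Koskela, 2000) and the separation of oscillation from concentration (Fonseca et al., 1998). They also use the classical oscillating test functions behind the Legendre–Hadamard condition. Fluxes are constructed by telescoping, as in Hattori and Takesue (1991), and by the averaging of Tadmor (1987). The error estimate follows the relative entropy method of Dafermos (1979).

## 3 Formulation and Analysis

### 3.1 Meshes and local data

Let $G$ be a finite connected graph with node set $V$, $n=|V|$, distance $d$ and balls $N(i,r)=\{j:d(i,j)\le r\}$. All statements concern families of graphs and systems, with $n$ arbitrarily large. A constant is *uniform* if it is the same throughout the family. The letters $C$, $c_0$, $c_1$ and $\lambda$ denote positive uniform constants.

**Definition 3.1.** The graphs are *meshes* if there is a uniform $\kappa\geq 2$ such that, for all $i$, all $r>0$ and all $u:V\to\mathbb R$,
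$$|N(i,2r)|\le\kappa|N(i,r)|,\qquad \sum_{j\in N(i,r)}|u_j-\bar u|\le\kappa r\sum_{\text{edges }jk\subset N(i,\kappa r)}|u_j-u_k|,$$
where $\bar u$ is the mean of $u$ over $N(i,r)$.

These are volume doubling and the Poincaré inequality. Cubic and periodic grids of any fixed dimension are standard examples. Meshes have uniformly bounded degree.

The state is $x\in K^V$, where $K\subset\mathbb R^m$ is a fixed compact convex set with nonempty interior.

**Definition 3.2.** Functions $F_i(x)$, $i\in V$, are *local* if each depends only on the states in $N(i,\rho)$, for a uniform $\rho$, and is smooth with uniform bounds on its derivatives of each order $k\geq0$. A matrix field is local if its block rows are local and its $(i,j)$ block vanishes for $d(i,j)>\rho$.

Metriplectic data are local if $L,M$ are local and $E=\sum_iE_i$, $S=\sum_iS_i$ with $E_i,S_i$ local. They are *nondegenerate* if $|\nabla_iE|,|\nabla_iS|\ge c_0$ at every node and state.

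For a field $u_i=(\beta_i,\varphi_i)$ with scalar $\beta_i$ and vector $\varphi_i$, and for $U\subset V$, put
$$\mathcal D_U(u)=\sum_{\text{edges }ij\subset U}(\beta_i-\beta_j)^2+\sum_{i\in U}|\varphi_i|^2.$$
Write $\mathcal D=\mathcal D_V=\sum_i\delta_i$, where $\delta_i(u)=|\varphi_i|^2+\frac12\sum_{j\sim i}(\beta_i-\beta_j)^2$.

**Definition 3.3.** Suppose the nonzero rows and columns of $M$ belong to a fixed set of *active* coordinates at each node, and the active part $g_i$ of $\nabla_iE$ satisfies $|g_i|\ge c_0$. Write active vectors as $u_i=\beta_ig_i+\varphi_i$ with $\varphi_i\perp g_i$. Then $M$ is *coercive* if $u\cdot M(x)u\ge\lambda\mathcal D(u)$ for all $x$ and all active $u$.

This describes heat conduction together with friction or relaxation. Undamped variables, such as positions, may be left inactive. No sign condition is placed on the entries of $M$.

### 3.2 Assembled metriplectic operators

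Fix a radius $R$. For $a\in V$, let $P_a^S$ be the orthogonal projector onto the vectors that are supported in $N(a,R)$ and orthogonal to $\nabla S$. Define $P^E_a$ likewise. A *circulation* is an antisymmetric scalar array $c_{ij}$ of uniformly bounded range with $\sum_jc_{ij}=0$. The assembled operators are
$$L=L^c+\sum_{a\in V}P_a^SA_aP_a^S,\qquad M=\sum_{a\in V}P_a^EB_aB_a^\top P_a^E,\qquad L^c_{ij}=c_{ij}\frac{\nabla_iS\,\nabla_jS^\top}{|\nabla_iS|^2|\nabla_jS|^2}.\tag{2}$$
Here $A_a$ is skew and $B_a$ is arbitrary. Both are square matrices on $N(a,R)$ that depend only on the states there. The circulation $c$ does not depend on the state.

Every choice in (2) satisfies (1). The first main result is the converse. All results of this section are proved in Appendix A.

**Theorem 3.4.** *Let $L,M,E,S$ be local, nondegenerate metriplectic data on graphs of uniformly bounded degree.*

*(a) $L$ has the form (2) exactly, with uniform $R$ and uniformly bounded $c$.*

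*(b) If the graphs are meshes and $M$ is coercive, then $M$ has the form (2) exactly, with uniform $R$.*

*(c) Without the hypotheses of (b), for each $R\geq1$ there is $M_R$ of the form (2) with $\sup_x\|M-M_R\|\le CR^{-2}$ in spectral norm.*

*In each case the fields $A_a,B_a$ are local.*

### 3.3 From the two laws to local elements

Theorem 3.4 assumes that local operators are given. The next result starts from the vector field alone.

Let $x_i=(e_i,v_i)\in\mathbb R\times\mathbb R^{m-1}$, $E=\sum_ie_i$ and $S=\sum_is_i(x_i)$. Assume that the $s_i$ are smooth on $\mathbb R^m$, with
$$-C\,\mathrm{Id}\preceq\nabla^2s_i\preceq-c_0\,\mathrm{Id},\qquad |\nabla^3s_i|\le C.$$
The forces $f_i=\nabla s_i(x_i)=(\beta_i,\varphi_i)$ are then coordinates, and $T_i=1/\beta_i$ is the temperature. Write $f=\nabla S$ and $g=\nabla E$, so that $g_i=(1,0)$.

The dynamics $\dot x=X(f)$ is given for $f\in\Omega^V$, where $\Omega=I\times\Phi$. Here $I\subset(0,\infty)$ is a compact interval and $\Phi$ is a closed ball about $0$, both with nonempty interior. Locality now refers to the coordinates $f$.

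Call $X$ *strictly dissipative* if it is local and
$$g\cdot X=0,\qquad f\cdot X\ge\lambda\mathcal D(f)\qquad\text{on }\Omega^V.\tag{3}$$
Both conditions concern only totals over the graph.

The *equilibria* are the states $f=\beta g$, $\beta\in I$. An *energy flux* is a local antisymmetric array $J_{ij}(f)$ with $\dot e_i=\sum_jJ_{ij}$. Its equilibrium values define a transport field
$$X^J_i=\Big(\sum_j\hat J_{ij},\,0\Big),\qquad \hat J_{ij}=\int_0^1J_{ij}\big((t\beta_i+(1-t)\beta_j)\,g\big)\,dt .$$
Write $P_a=P^E_a$, which is now a constant matrix.

**Theorem 3.5.** *Let $X$ be strictly dissipative on a family of meshes. Then $X$ has an energy flux, and the following hold.*

*(a) For every energy flux $J$, the field $X^J$ conserves $E$ and $S$. There are a uniform $R$, local skew fields $A_a$ and local fields $B_a$ such that*
$$X=X^J+\sum_aP_a\big(A_a+B_aB_a^\top\big)P_af,\tag{4}$$
*and $\sum_a|B_a^\top P_au|^2\ge c_1\mathcal D(u)$ for all vectors $u$ and all states.*

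*(b) The second law holds locally: there is a local antisymmetric array $h_{ij}$ with*
$$\dot s_i=\sum_jh_{ij}+|B_i^\top P_if|^2 .$$

*(c) $X$ has the form (1) with local $L,M$ if and only if it has an energy flux whose equilibrium values are $T^2c_{ij}$, with $c$ independent of $T$.*

**Remark 3.6.** In this setting, part (c) identifies exactly what a local metriplectic structure adds to the two laws. A $T^2$ law is familiar for the energy current at the edge of a gapped quantum system (Kitaev, 2006). Here it is forced by locality and (1). It is also the reason the term $L^c$ is needed in (2).

### 3.4 Specific parameterizations

An *assembled NMS* is (2) with $E_i,S_i,A_a,B_a$ given by two-layer tanh networks on their patches. To parameterize $c$, fix a spanning tree and let the values on all other admissible pairs be free. One sweep from the leaves then determines the values on the tree. For fixed degree, radius and network width, the number of weights and the cost of evaluating $\dot x$ are both $O(n)$.

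In the setting of Section 3.3, one may instead learn (4) directly. Each skew term is metriplectic. Indeed, let $W=P_aA_aP_a$ and let $\mathbf e_a$ be the unit vector in the direction $e_a$. Then
$$L_a=(Wf)\mathbf e_a^\top-\mathbf e_a(Wf)^\top-\beta_aW\tag{5}$$
is skew, with $L_af=0$ and $L_ag=Wf$.

### 3.5 Approximation and error

**Proposition 3.7.** *Let $L,M,E,S$ be local, nondegenerate metriplectic data on graphs of uniformly bounded degree, and let $0<\varepsilon<1$. There is an assembled NMS, with radius $O(\varepsilon^{-1/2})$ and widths independent of $n$, such that*

- *$\tilde E_i,\tilde S_i$ are $\varepsilon$-close to $E_i,S_i$ in $C^1$;*
- *$\|L-\tilde L\|\le\varepsilon$ and $\|M-\tilde M\|\le\varepsilon$ on $K^V$.*

*Trajectories with the same initial state satisfy $n^{-1/2}|x-\tilde x|\le C\varepsilon(e^{Ct}-1)$ while both remain in $K^V$. In the case of Theorem 3.4(b), the radius is independent of $\varepsilon$.*

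Under mesh refinement this trajectory bound is inadequate, because diffusion on a mesh of width $h$ takes time $h^{-2}$ in the present units. The exact representation (4) gives a much stronger estimate.

**Theorem 3.8.** *Let $X$ be strictly dissipative on a family of meshes, with an energy flux that vanishes at equilibria. For each $\varepsilon>0$ there is an exactly metriplectic network model with the same $E,S$, radius independent of $n$ and $\varepsilon$, and widths independent of $n$, that has the following property. For every true trajectory with forces in $\Omega^V$ on $[0,t]$, the model trajectory with the same initial state satisfies*
$$\frac{|x(t)-\tilde x(t)|}{\sqrt n}\le C\varepsilon\,e^{C\Theta(t)},\qquad \Theta(t)=\int_0^t\Big(\max_i\delta_i(f)+\max_i|\dot x_i|\Big)\,d\tau .$$
*The constant $C$ is independent of $n$, $t$ and $\varepsilon$.*

**Remark 3.9.** The quantity $\Theta$ involves only the true solution and is invariant under diffusive scaling. For example, suppose that $\delta_i(f)+|\dot x_i|\le Ch^2e^{-c_1h^2t}$, as for a resolved solution relaxing to equilibrium. Then the error is $O(\varepsilon)$ for all times and all mesh widths.

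## 4 Algorithm

The vector field of an assembled NMS is evaluated without forming a global matrix.

1. Evaluate $E_i,S_i$ and differentiate to obtain $\nabla E,\nabla S$.
2. Initialize $\dot x=L^c\nabla E$.
3. For each $a$, evaluate $A_a,B_a$ on $N(a,R)$ and add $P^S_aA_aP^S_a\nabla E+P^E_aB_aB_a^\top P_a^E\nabla S$ to $\dot x$.

This can replace the dense evaluation in a trajectory-based training loop. The results above concern representation and approximation, and make no claim about the convergence of training.

## 5 Examples

The following examples show the limits of the theorems. In the first three, $L=0$, $M$ is constant, and $E=S$ is the sum of the first coordinates of the nodes.

### 5.1 A twisted ring: the rate $R^{-2}$ is optimal

Take a ring with $n=10R$ and $m=2$. Let $M$ act on the second coordinates by
$$u\cdot Mu=\sum_i(u_i-\epsilon_iu_{i+1})^2-\lambda_0|u|^2,\qquad\lambda_0=2-2\cos(\pi/n),$$
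where one $\epsilon_i$ is $-1$ and the others are $1$. The least eigenvalue of the first sum is $\lambda_0$, so $M\succeq0$.

For an arc $U$, let $w_U$ be a vector of signs on $U$ with $w_i=\epsilon_iw_{i+1}$ inside $U$. Put $Y_k=k^{-1}\sum_{|U|=k}w_Uw_U^\top$, which is positive semidefinite with trace $n$. The matrix $Y=2Y_{4R}-Y_{2R}$ restricts to $w_Uw_U^\top$ on every ball $U$ of radius $R$. Hence $\operatorname{tr}(M_RY)\ge0$ for every assembled $M_R$, whereas $\operatorname{tr}(MY)=-\lambda_0n$. It follows that
$$\|M-M_R\|\ge\lambda_0/3\ge 1/(75R^2).$$
Rings are meshes, so coercivity cannot be omitted from Theorem 3.4(b).

### 5.2 Two blocks: volume doubling is not enough

Take $m=1$. Join two equal three-dimensional cubic grids by two edges, attached at opposite corners of each cube. These graphs satisfy volume doubling. Let $M$ be the Laplacian with weight $-\theta$ on one joining edge and weight $1$ on all other edges. The effective resistance between corners of a three-dimensional cube is bounded independently of its size. Therefore $M$ is coercive for a small fixed $\theta>0$.

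Suppose $M=\sum_aM_a$ is assembled at a fixed radius, and let $u$ be the indicator of one cube. Since $M_a$ annihilates constants, $u\cdot M_au$ is minus the sum of its entries from that cube to the other. For large cubes, no element is near both joining edges. Summing over the elements that contain the negative edge gives $0\le\sum u\cdot M_au=-\theta$, a contradiction.

### 5.3 Three conserved fields in three dimensions

There is a nonnegative biquadratic form $b(p,k)$ on $\mathbb R^3\times\mathbb R^3$ that is not a sum of squares of bilinear forms (Terpstra, 1939; Choi, 1975). Such sums form a closed cone, so $b_\theta=b+\theta|p|^2|k|^2$ is not one either, for small $\theta>0$.

Choose a quadratic form $q$ on matrices with $q(p\otimes k)=b(p,k)$. On a periodic three-dimensional grid with $m=3$, set
$$u\cdot Mu=\sum_iq(\nabla^{\rm c}u_i)+\theta\sum_{\text{edges }ij}|u_i-u_j|^2,$$
where $\nabla^{\rm c}$ is the centered difference gradient. The first sum is nonnegative by Fourier transformation, so $M$ is uniformly elliptic.

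Suppose $M=\sum_aM_a$ is assembled at a fixed radius on a large grid. Each $M_a$ annihilates all constant fields, because $M$ does. Evaluate each form $M_a$ on the field $y\mapsto Fy$, in local grid coordinates, and sum over $a$. This gives a nonnegative quadratic form in $F$. For $F=p\otimes k$, its value is
$$-\tfrac12\sum_{i,j}(p\cdot M_{ij}p)\,\big(k\cdot(y_i-y_j)\big)^2=n\,b_\theta(p,k).$$
Thus $b_\theta$ would be a sum of squares, a contradiction.

### 5.4 Advected heat: the two laws are not enough

On a ring with $m=1$, let $s_i(e)=\log e$ on the working range. Define the dynamics by the flux
$$J_{i,i+1}=\frac{\log\beta_i-\log\beta_{i+1}}{\beta_i-\beta_{i+1}}+(\beta_i-\beta_{i+1}).$$
This discretizes advection at unit speed with conduction. It satisfies $f\cdot X=\mathcal D(f)$, and its equilibrium flux is $T$.

The difference of two energy fluxes is a circulation, so it has the same flow across every cut of the ring. On a large ring, the flows across distant cuts depend on disjoint sets of variables, so this common flow is constant. Since $T+\text{const}$ is not a multiple of $T^2$, Theorem 3.5(c) shows that this system has no local metriplectic form with the given $E,S$.

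## 6 Conclusion

For local, nondegenerate systems on graphs of bounded degree, exact thermodynamic structure and universal approximation are compatible with linear cost. With coercive dissipation on a mesh, the second law itself localizes, and elements of fixed size lose nothing.

The constants are independent of the system size, but they are not claimed to be small. The radius obtained in the proof is exponential in a power of $1/\lambda$, and the network widths depend on the patch dimension. Finding the optimal radius remains open. With several conserved fields, as in fluid models, the approximation result still applies, but Section 5.3 shows that exact assembly needs further hypotheses.

## References

- E. Acerbi, N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.* 86, 1984.
- J. Agler, J. W. Helton, S. McCullough, L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* 107, 1988.
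- H. Al Daas, L. Grigori. A class of efficient locally constructed preconditioners based on coarse spaces. *SIAM J. Matrix Anal. Appl.* 40, 2019.
- M.-D. Choi. Positive semidefinite biquadratic forms. *Linear Algebra Appl.* 12, 1975.
- C. Dafermos. The second law of thermodynamics and stability. *Arch. Ration. Mech. Anal.* 70, 1979.
- S. de Groot, P. Mazur. *Non-Equilibrium Thermodynamics*. North-Holland, 1962.
- I. Fonseca, S. Müller, P. Pedregal. Analysis of concentration and oscillation effects generated by gradients. *SIAM J. Math. Anal.* 29, 1998.
- M. Grmela, H. C. Öttinger. Dynamics and thermodynamics of complex fluids I. *Phys. Rev. E* 56, 1997.
- A. Gruber, K. Lee, H. Lim, N. Park, N. Trask. Efficiently parameterized neural metriplectic systems. *ICLR*, 2025. arXiv:2405.16305.
- A. Gruber, K. Lee, N. Trask. Reversible and irreversible bracket-based dynamics for deep graph neural networks. *NeurIPS*, 2023.
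- P. Hajłasz, P. Koskela. Sobolev met Poincaré. *Mem. Amer. Math. Soc.* 145, 2000.
- T. Hattori, S. Takesue. Additive conserved quantities in discrete-time lattice dynamical systems. *Physica D* 49, 1991.
- A. Kitaev. Anyons in an exactly solved model and beyond. *Ann. Phys.* 321, 2006.
- K. Lee, N. Trask, P. Stinis. Machine learning structure preserving brackets for forecasting irreversible processes. *NeurIPS*, 2021.
- X. Li. Simultaneous approximations of multivariate functions and their derivatives by neural networks with one hidden layer. *Neurocomputing* 12, 1996.
- R. McLachlan, G. Quispel, N. Robidoux. Geometric integration using discrete gradients. *Phil. Trans. R. Soc. A* 357, 1999.
- P. J. Morrison. A paradigm for joined Hamiltonian and dissipative systems. *Physica D* 18, 1986.
- N. Ozawa. Noncommutative real algebraic geometry of Kazhdan's property (T). *J. Inst. Math. Jussieu* 15, 2016.
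- J. Sulskis, S. Ravi. GENERIC-FNO: Embedding energy conservation and entropy production into Fourier neural operators. arXiv:2606.08343, 2026.
- E. Tadmor. The numerical viscosity of entropy stable schemes for systems of conservation laws I. *Math. Comp.* 49, 1987.
- F. J. Terpstra. Die Darstellung biquadratischer Formen als Summen von Quadraten mit Anwendung auf die Variationsrechnung. *Math. Ann.* 116, 1939.
- A. Tierz, I. Alfaro, D. González, F. Chinesta, E. Cueto. Graph neural networks informed locally by thermodynamics. Preprint, 2024.
- Z. Zhang, Y. Shin, G. E. Karniadakis. GFINNs: GENERIC formalism informed neural networks for deterministic and stochastic dynamical systems. *Phil. Trans. R. Soc. A* 380, 2022.

## Appendix A: Proofs of the Results

### A.1 Localizing positivity

In this subsection the graphs are meshes, $r$ exceeds a large uniform threshold, and constants do not depend on $r$. Write $\mathcal D_i=\mathcal D_{N(i,\rho)}$ and $C_1=20\kappa$.

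**Cutoffs.** A *cutoff at scale $r$ about $a$* is a $C/r$-Lipschitz function $\chi:V\to[0,1]$ supported in $N(a,r)$. Take a maximal $r/2$-separated set of centers, and divide the functions $(1-d(\cdot,a)/r)_+$ by the square root of the sum of their squares. This gives cutoffs with $\sum_a\chi_a^2=1$. By doubling, the balls $N(a,C_1r)$ about these centers have overlap bounded independently of $r$.

**Truncation.** Fix $a$ and $u=(\beta,\varphi)$, and put $\mathcal N=\mathcal D_{N(a,C_1r)}(u)$. Let $\omega$ be the Hardy–Littlewood maximal function of $\sqrt{\delta_i(u)}\,\mathbf 1_{N(a,C_1r-1)}$. Then, for $i,j\in N(a,2r)$,
$$\sum_{k\in V}\omega_k^2\le C\mathcal N,\qquad|\varphi_i|\le\omega_i,\qquad|\beta_i-\beta_j|\le Cd(i,j)(\omega_i+\omega_j).\tag{A1}$$
The first inequality is the maximal theorem on doubling spaces. The last follows by applying the Poincaré inequality on dyadic balls about $i$ and $j$ (Hajłasz and Koskela, 2000, Theorem 3.2).

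Since $\sum_{k\in\mathbb Z}4^k\#\{\omega>2^k\}\le C\mathcal N$, every interval $[\Lambda_0,\Lambda_0r^{1/8}]$ with $\Lambda_0>0$ contains a number $\Lambda$ with
$$\Lambda^2\,\#\{\omega>\Lambda\}\le C\mathcal N/\log r.\tag{A2}$$

Call a node of $N(a,2r)$ *good* if $\omega\le\Lambda$ there, and *bad* otherwise. Extend $\beta$ from the good nodes to a $C\Lambda$-Lipschitz function $\beta'$ on $V$ with values in $[\min\beta,\max\beta]$. If no node is good, take $\beta'$ constant. Put
$$u'=(\beta',\varphi'),\qquad\varphi'=\varphi\mathbf 1_{\rm good},\qquad u''=u-u'.$$

Call $i\in N(a,7r/4)$ *exposed* if $N(i,\rho)$ contains a bad node. For every $i$ we have $\mathcal D_i(u')\le C\Lambda^2$. If $i\in N(a,7r/4)$ is not exposed, then $u''=0$ on $N(i,\rho)$. Hence (A2) and Cauchy–Schwarz give
$$\sum_{i\in N(a,7r/4)}\big(\mathcal D_i(u')+\mathcal D_i(u'')\big)\le C\mathcal N,\qquad\sum_{i\text{ exposed}}\big(\Lambda^2+\Lambda\mathcal D_i(u'')^{1/2}\big)\le\frac{C\mathcal N}{\sqrt{\log r}}.\tag{A3}$$

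**Lemma A.1.** *Let $q_i$ be quadratic forms with $|q_i|\le C\mathcal D_i$ and $\sum_iq_i\ge0$. For every cutoff $\chi$ at scale $r$ about $a$,*
$$\sum_i\chi_i^2q_i(u)\ge-C(\log r)^{-1/2}\,\mathcal D_{N(a,C_1r)}(u).$$

*Proof.* The case $\mathcal N=0$ is trivial. Otherwise scale $u$ so that $\mathcal N=|N(a,r)|$, and choose $\Lambda\in[r^{1/8},r^{1/4}]$ satisfying (A2).

The associated bilinear forms satisfy $|q_i(u',u'')|\le C\mathcal D_i(u')^{1/2}\mathcal D_i(u'')^{1/2}$. By (A3), the cross terms total at most $C\mathcal N/\sqrt{\log r}$. It remains to treat $u''$ and $u'$ separately.

*The concentrated part.* Let $j\in N(a,3r/2)$ be bad, at distance $t_j$ from the good set. For $0<t<\min(t_j,r/2)$, the ball $N(j,t)$ consists of bad nodes. With $\nu=\log_2\kappa$, doubling and (A2) give
$$C^{-1}(t/r)^\nu\mathcal N\le|N(j,t)|\le C\mathcal N\Lambda^{-2}.$$
For large $r$, this implies $t_j\le Cr\Lambda^{-2/\nu}$. By (A1), $|u''_j|\le Ct_j\omega_j$. Consequently
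$$\sum_{j\in N(a,3r/2)}|u''_j|^2\le Cr^2\Lambda^{-4/\nu}\mathcal N.$$
Also $\mathcal D_i(\chi u''-\chi_iu'')\le Cr^{-2}\sum_{j\in N(i,\rho)}|u''_j|^2$, and this quantity vanishes unless $i\in N(a,r+\rho)$. Together with (A3), these bounds give
$$\sum_i\chi_i^2q_i(u'')\ge\sum_iq_i(\chi u'')-C\Lambda^{-2/\nu}\mathcal N\ge-C\Lambda^{-2/\nu}\mathcal N.$$

*The Lipschitz part.* Put $\mu=r^{3/4}$ and consider the complex field
$$w_j=\chi_j\,e^{\mathrm i\beta'_j/\mu}\,(-\mathrm i\mu,\varphi'_j).$$
On $N(i,\rho)$, Taylor expansion shows that $w$ equals $\chi_ie^{\mathrm i\beta'_i/\mu}u'$, up to a constant in the scalar component and an error of size
$$O(\mu/r+\Lambda^2/\mu+\Lambda/r)=O(r^{-1/4}).$$
The form $q_i$ ignores that constant. Thus
$$q_i(\operatorname{Re}w)+q_i(\operatorname{Im}w)=\chi_i^2q_i(u')+O(r^{-1/4})\big(1+\mathcal D_i(u')^{1/2}\big).$$
Only nodes $i\in N(a,r+\rho)$ contribute, and there are at most $C\mathcal N$ of them. The left side has nonnegative sum, so $\sum_i\chi_i^2q_i(u')\ge-Cr^{-1/4}\mathcal N$. ∎

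**Lemma A.2.** *For $f\in\Omega^V$, let $Q_i(f;\cdot)$ be quadratic forms with*
$$|Q_i(f;u)|\le C\mathcal D_i(u),\qquad|Q_i(f;u)-Q_i(\tilde f;u)|\le C\max_{j\in N(i,\rho)}|f_j-\tilde f_j|\;\mathcal D_i(u).$$
*Put $q_i(f)=Q_i(f;f)$, and suppose $\sum_iq_i\ge0$ on $\Omega^V$. For every cutoff $\chi$ at scale $r$ about $a$,*
$$\sum_i\chi_i^2q_i(f)\ge-C(\log r)^{-1/8}\,\mathcal D_{N(a,C_1r)}(f).$$

*Proof.* Truncate $f=f'+f''$ without rescaling, with $\Lambda\in[r^{-1/2},r^{-3/8}]$. The field $f''$ is uniformly bounded. Set
$$\eta=(\log r)^{-1/8},\qquad \ell=\eta/\Lambda,$$
and take cutoffs $\psi_b$ at scale $\ell$ with $\sum_b\psi_b^2=1$.

Replacing $\chi_i^2$ by $\sum_b\chi(b)^2\psi_{b,i}^2$ changes the sum in question by $O(\ell/r)\mathcal N$. It therefore suffices to bound $\sum_i\psi_{b,i}^2q_i(f)$ from below for each center $b\in N(a,r)$, with errors totaling $O(\eta)\mathcal N$.

*Separation.* On $N(b,\ell+2\rho)$ we have $f'=\bar f+O(\eta)$, where $\bar f=\beta'_bg$. Contract $\bar f+f''$ toward the center of $\Omega$ by the factor $1-C\eta$. On this ball, the result is a configuration
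$$f^\flat=\bar f_1+z,\qquad z=(1-C\eta)f'',$$
with values in $\Omega$, where $\bar f_1$ is an equilibrium and $f^\flat=f+O(\eta)$.

For $i\in N(b,\ell)$, the hypotheses give
$$q_i(f)=Q_i(\bar f;f')+q_i(f^\flat)+O(\eta)\big(\mathcal D_i(f')+\mathcal D_i(f'')\big)+O\big(\Lambda^2+\Lambda\mathcal D_i(f'')^{1/2}\big)\mathbf 1_{i\text{ exposed}}.$$
Indeed, if $i$ is not exposed, then $f=f'$ near $i$ and $q_i(f^\flat)=0$. If $i$ is exposed, expand $Q_i(f;f'+f'')$ and use $\mathcal D_i(f')\le C\Lambda^2$. By (A3), these errors, weighted by $\psi_{b,i}^2$, total $O(\eta)\mathcal N$.

*The first term.* Expanding $\sum_iq_i\ge0$ about an interior equilibrium shows that $\sum_iQ_i(\bar f;\cdot)\ge0$. By continuity this holds at every equilibrium. Lemma A.1 at scale $\ell$ now gives
$$\sum_i\psi_{b,i}^2Q_i(\bar f;f')\ge-C\eta\,\mathcal D_{N(b,C_1\ell)}(f').$$
These errors total $O(\eta)\mathcal N$, by bounded overlap and (A3).

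*The second term.* For $t\in[0,1]$, put
$$\zeta^t=\min\{1,(\psi_b^2-t)_+/\eta\}.$$
This function is $C/(\eta\ell)$-Lipschitz, and $\bar f_1+\zeta^tz\in\Omega^V$ by convexity.

Fix $i\in N(b,\ell+\rho)$. For a set of $t$ of measure $\psi_{b,i}^2+O(\eta)$, we have $\zeta^t=1$ on $N(i,\rho)$, so that $q_i(\bar f_1+\zeta^tz)=q_i(f^\flat)$. For all other $t$ outside a set of measure $O(\eta)$, we have $\zeta^t=0$ on that ball, and the density vanishes. For every $t$,
$$|q_i(\bar f_1+\zeta^tz)|\le C\mathcal D_i(f'')+C(\eta\ell)^{-2}\mathbf 1_{i\text{ exposed}}.$$
Integrating $\sum_iq_i(\bar f_1+\zeta^tz)\ge0$ over $t$ gives
$$\sum_i\psi_{b,i}^2q_i(f^\flat)\ge-C\eta\sum_{i\in N(b,\ell+\rho)}\big(\mathcal D_i(f'')+\eta^{-4}\Lambda^2\mathbf 1_{i\text{ exposed}}\big).$$
By (A3), these errors also total $O(\eta)\mathcal N$. ∎

**Lemma A.3.** *In the setting of either lemma, suppose $\sum_iq_i\ge\lambda\mathcal D$. Then, for a uniform $R$ and a set of centers $a$,*
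$$\sum_iq_i=\sum_a\sigma_a,\qquad c_1\mathcal D_{N(a,R)}\le\sigma_a\le C\mathcal D_{N(a,R)}.$$
*Each $\sigma_a$ is a linear combination, with state-independent coefficients, of nearby $q_i$ and of the terms of $\mathcal D_{N(a,R)}$.*

*Proof.* Take cutoffs at scale $r$ with $\sum_a\chi_a^2=1$, and let $R=C_1r$. Obtain $\mathcal D^a$ from $\mathcal D_{N(a,R)}$ by dividing each term by the number of these balls in which it occurs. Then $\sum_a\mathcal D^a=\mathcal D$ and $\mathcal D^a\ge\mathcal D_{N(a,R)}/C$. Set
$$\sigma_a=\sum_i\chi_{a,i}^2(q_i-\lambda\delta_i)+\lambda\mathcal D^a.$$
These functions have the required sum and upper bound. The appropriate lemma, applied to $q_i-\lambda\delta_i$, gives
$$\sigma_a\ge\big(\lambda/C-C(\log r)^{-1/8}\big)\mathcal D_{N(a,R)}.$$
Choose $r$ large enough. ∎

From now on $r$ is fixed, and constants may depend on it.

### A.2 Proof of Theorem 3.4

A skew matrix that is supported in a ball and annihilates $\nabla S$ is unchanged by conjugation with $P_a^S$ for that ball or any larger one. The same holds for symmetric matrices and $\nabla E$. Radii may therefore be enlarged freely.

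**(a)** Put $f=\nabla S$, $\hat f_i=f_i/|f_i|^2$ and $\Pi_i=\mathrm{Id}-\hat f_if_i^\top$. Let $Z_i$ have only one nonzero block row, the $i$th, with blocks
$$(Z_i)_{ij}=\Pi_iL_{ij}\big(f_j\hat f_j^\top+\tfrac12\Pi_j\big).$$
Then $Z_if=\Pi_i(Lf)_i=0$ and $Z_i^\top f=0$. Block multiplication gives
$$L=\sum_i(Z_i-Z_i^\top)+L^{\gamma(x)},\qquad\gamma_{ij}=f_i^\top L_{ij}f_j.$$
For every $x$, the array $\gamma(x)$ is a circulation.

Fix a reference state $x^*$ and number the nodes. Let $x^k$ agree with $x$ at the first $k$ nodes and with $x^*$ at the rest. Then
$$\gamma(x)=\gamma(x^*)+\sum_k\gamma^k(x),\qquad\gamma^k(x)=\gamma(x^k)-\gamma(x^{k-1}).$$
Each $\gamma^k$ is a circulation supported within bounded distance of node $k$, and it depends only on states within bounded distance of $k$. Thus $L^{\gamma^k}$ is a local skew element annihilating $f$. Take $c=\gamma(x^*)$ and $A_k=Z_k-Z_k^\top+L^{\gamma^k}$.

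**(b)** Work on the active coordinates. Since $Mg=0$, we have $u\cdot Mu=\sum_iq_i(u)$, where
$$q_i(u)=\sum_j\Big[-\tfrac12(g_i\cdot M_{ij}g_j)(\beta_i-\beta_j)^2+2(\varphi_i\cdot M_{ij}g_j)(\beta_j-\beta_i)+\varphi_i\cdot M_{ij}\varphi_j\Big].$$
For each fixed $x$, Lemma A.3 applies in the quadratic setting, with the same cutoffs. Let $M_a(x)$ be the matrix of $\sigma_a$. The formula for $\sigma_a$ shows that $M_a$ is local in $x$.

Let $g^a$ be the restriction of $g$ to $N(a,R)$. Then $M_ag^a=0$, and $M_a+g^ag^{a\top}$ is uniformly positive definite on the active coordinates of this ball. Its square root is therefore local. Multiply the square root on the left by the projector onto $(g^a)^\perp$. The result is a local $B_a$ with $B_aB_a^\top=M_a$ and $B_a^\top\nabla E=0$.

**(c)** Normalize so that $\|M\|\le1$. For even $k\geq 2$, the Chebyshev polynomial satisfies $\mathsf T_k(y)\ge1+k^2(y-1)$ on $\mathbb R$. This follows from $|\mathsf T_k'|\le k^2$ on $[-1,1]$, from convexity for $y>1$, and from $\mathsf T_k\ge1$ for $y<-1$. Hence
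$$p(t)=t-\frac{1-\mathsf T_k(1-2t)}{2k^2}$$
is nonnegative on $\mathbb R$, vanishes at $0$, and satisfies $|p(t)-t|\le k^{-2}$ on $[0,1]$.

Write $p=p_1^2+p_2^2$ with real polynomials of degree at most $k/2$. Both vanish at $0$. The columns of $p_1(M)$ and $p_2(M)$ are therefore orthogonal to $\nabla E$, and they are local with radius $O(k\rho)$. Their outer products sum to $p(M)$, and $\|M-p(M)\|\le k^{-2}$. Take $k$ proportional to $R/\rho$. For bounded $R$, take $M_R=0$. ∎

### A.3 Proof of Theorem 3.5

Fix an equilibrium $f^*$. Two elementary facts will be used.

**(F1)** *If local functions $p_i$ satisfy $\sum_ip_i=0$ and $p_i(f^*)=0$, then $p_i=\sum_jh_{ij}$ with $h$ local and antisymmetric. If all $\nabla p_i$ vanish at equilibria, then $h$ can be chosen to vanish there too.*

To see this, put
$$k_{ij}=\int_0^1\partial_{f_j}p_i\big(f^*+t(f-f^*)\big)\,dt\cdot(f_j-f_j^*).$$
Then $\sum_jk_{ij}=p_i$ and $\sum_ik_{ij}=0$. Take $h_{ij}=k_{ij}-k_{ji}$.

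**(F2)** *Let $F$ depend only on a ball and vanish at equilibria. Let $P$ be the projector onto $g^\perp$ on that ball. Then $F(f)=z(f)\cdot Pf$, with $z$ local if $F$ is.*

Indeed, $\bar f=f-Pf$ is an equilibrium on the ball, and one integrates $\nabla F$ along the segment from $\bar f$ to $f$.

**Existence of a flux.** By (3), an interior equilibrium minimizes $f\cdot X$. Since $g\cdot X\equiv0$, the gradient of $f\cdot X$ at an equilibrium equals $X$. Hence $X=0$ at interior equilibria, and by continuity at all equilibria. Now (F1), applied to the energy components of $X$, gives an energy flux.

**(a)** Let $J$ be any energy flux and put $G_{ij}(\beta)=\int_{\beta^*}^\beta J_{ij}(bg)\,db$. Each $G(\beta)$ is a circulation, because $X$ vanishes at equilibria. Therefore
$$f\cdot X^J=\tfrac12\sum_{i,j}\big(G_{ij}(\beta_i)-G_{ij}(\beta_j)\big)=0.$$
Antisymmetry of $\hat J$ gives $g\cdot X^J=0$.

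*Splitting the production.* Let $U_i$ be the sum of the $v_i$-component of $X$, placed at node $i$, and the vector
$$\tfrac12\sum_j(J_{ij}-\hat J_{ij})(\mathbf e_i-\mathbf e_j).$$
Then $X-X^J=\sum_iU_i$ and $g\cdot U_i=0$, and $U_i$ vanishes at equilibria. By (F2), the functions $q_i=f\cdot U_i$ have the form required in Lemma A.2, with local coefficients. Their sum is $f\cdot X\ge\lambda\mathcal D(f)$.

On a ball of fixed radius, $|P_au|^2$ and $\mathcal D_{N(a,R)}(u)$ are uniformly comparable. Lemma A.3 thus gives
$$f\cdot X=\sum_a\sigma_a,\qquad\sigma_a=f\cdot H_a(f)f\ge c_1|P_af|^2,$$
with local symmetric matrices $H_a=P_aH_aP_a$.

*The symmetric elements.* Expansion at equilibria shows that $H_a\succeq c_1P_a$ there. Hence $H_a\succeq\frac12c_1P_a$ whenever $|P_af|$ is below a uniform threshold. Let $\vartheta\in[0,1]$ be a smooth function of $|P_af|^2$ that is supported below this threshold and equals $1$ near $0$. Put
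$$M_a=\vartheta H_a+(1-\vartheta)\frac{\sigma_a}{|P_af|^2}P_a.$$
Then $M_a$ is local, $M_ag=0$, $M_a\succeq\frac12c_1P_a$ and $f\cdot M_af=\sigma_a$. Factor $M_a=B_aB_a^\top$ as in Section A.2, and set $M_a=0$ when $a$ is not a center. The balls about the centers cover all nodes and edges, which gives the claimed coercivity.

*Redistributing the remainder.* The fields $Y_i=U_i-M_if$ are orthogonal to $g$. The functions $p_i=f\cdot Y_i$ sum to zero and vanish to second order at equilibria. By (F1), $p_i=\sum_jh_{ij}$ with $h$ vanishing at equilibria. By (F2), $h_{ij}=f\cdot Z_{ij}$ for local fields $Z_{ij}=-Z_{ji}$ that are supported near $i$ and orthogonal to $g$.

Replace $Y_i$ by $Y_i-\sum_jZ_{ij}$. The sum is still $X-X^J-\sum_aM_af$, and now each term satisfies
$$g\cdot Y_i=f\cdot Y_i=0.$$
Enlarge $R$ so that $Y_a$ is supported in $N(a,R)$ and depends only on that ball.

*The skew elements.* On that ball, put $z=P_af$ and $f^t=f-z+tz$. Differentiating the two orthogonality relations gives
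$$Y_a(f^t)=-t\,(\partial Y_a)^\top(f^t)\,z,$$
where $\partial Y_a$ is the Jacobian. Consequently
$$\frac d{dt}\big(tY_a(f^t)\big)=t\big(\partial Y_a-\partial Y_a^\top\big)(f^t)\,z.$$
Set $A_a=\int_0^1t(\partial Y_a-\partial Y_a^\top)(f^t)\,dt$, which is local and skew. Then $Y_a=P_aY_a=P_aA_aP_af$. This proves (4).

**(b)** The local functions $f_i\cdot X_i-|B_i^\top P_if|^2$ vanish at $f^*$ and sum to zero by (4). Apply (F1).

**(c)** Suppose $J_{ij}(\beta g)=\beta^{-2}c_{ij}$. Then $c$ is a circulation and $\hat J_{ij}=c_{ij}T_iT_j$. Hence $X^J=L^0g$, where $L^0$ has entries $c_{ij}T_iT_j$ in the energy coordinates and zeros elsewhere. This matrix is local and skew, and $L^0f=0$. Equations (4) and (5) now give (1).

Conversely, suppose $X=Lg+Mf$ with local operators satisfying (1). The proof of Theorem 3.4(a) applies on the product $\Omega^V$. It gives $L=L^c+\sum_aL_a$, with local skew elements satisfying $L_af=0$. Each contribution to $X$ has an energy flux.

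- The energy components of $L_ag$ sum to zero, so they define a flux between node $a$ and the other nodes of its ball. This flux vanishes at equilibria, where $g=Tf$.
- Since $Mg=0$ and $M$ is symmetric, the field $Mf$ has the flux
$$M^{ee}_{ij}(\beta_j-\beta_i)+M^{ev}_{ij}\varphi_j-M^{ev}_{ji}\varphi_i,$$
which also vanishes at equilibria.
- The field $L^cg$ has the flux $c_{ij}\beta_i\beta_j|f_i|^{-2}|f_j|^{-2}$, which equals $T^2c_{ij}$ at equilibria.

The sum of these fluxes is the required one. ∎

### A.4 Proof of Proposition 3.7

Use Theorem 3.4 with $\|M-M_R\|\le\varepsilon/2$, or with $M_R=M$ in case (b). Keep the circulation $c$ unchanged.

The functions $E_i,S_i$ and the entries of $A_a,B_a$ have a bounded number of arguments and uniform $C^2$ bounds. They therefore lie in finitely many precompact subsets of $C^1$. Two-layer tanh networks approximate smooth functions in $C^1$ on compact sets (Li, 1996). Applying this to a finite net shows that one width, independent of $n$, approximates all these functions to any prescribed accuracy $\varepsilon'$.

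By nondegeneracy, the projectors and the blocks of $L^c$ change by $O(\varepsilon')$. Each node belongs to a number of elements bounded in terms of $R$ and the degree. The spectral errors are thus at most $C_R\varepsilon'$, and it suffices to take $\varepsilon'$ small.

The two vector fields then differ by at most $C\varepsilon\sqrt n$. By locality, the true field has a uniform Lipschitz constant on the convex set $K^V$. Grönwall's inequality gives the trajectory bound. ∎

### A.5 Proof of Theorem 3.8

It suffices to treat small $\varepsilon$. Since $X^J=0$, equation (4) reads
$$X=\mathcal K(f)f,\qquad\mathcal K=\sum_aP_a(A_a+B_aB_a^\top)P_a.$$
As in Section A.4, choose networks $\tilde A_a$ (skew) and $\tilde B_a$ so that each element matrix is approximated within $\varepsilon$ on $\Omega^V$. Compose their inputs with the nodewise nearest-point projection onto $\Omega$.

This defines a bounded Lipschitz matrix field $\tilde{\mathcal K}$ for all forces, with
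$$u\cdot\tilde{\mathcal K}u\ge\tfrac12c_1\mathcal D(u).$$
The model $\dot{\tilde x}=\tilde{\mathcal K}(\tilde f)\tilde f$, where $\tilde f=\nabla S(\tilde x)$, has global solutions. It is metriplectic by (5).

Put $w=\tilde f-f$ and
$$H=S(x)+f\cdot(\tilde x-x)-S(\tilde x).$$
Uniform concavity makes $H$, $|w|^2$ and $|\tilde x-x|^2$ comparable. Differentiation and the bound on $\nabla^3s_i$ give
$$\dot H=\dot f\cdot(\tilde x-x)-w\cdot\dot{\tilde x}\le-w\cdot(\dot{\tilde x}-\dot x)+C\max_i|\dot x_i|\,H.$$

Next, $\dot{\tilde x}-\dot x=\tilde{\mathcal K}(\tilde f)w+(\tilde{\mathcal K}(\tilde f)-\mathcal K(f))f$. Writing $w^a$ for the restriction of $w$ to $N(a,R)$, we have
$$\begin{aligned}\big|w\cdot(\tilde{\mathcal K}(\tilde f)-\mathcal K(f))f\big|&\le\sum_a\big(\varepsilon+C|w^a|\big)|P_aw|\,|P_af|\\&\le\tfrac12c_1\mathcal D(w)+C\varepsilon^2\mathcal D(f)+C\max_i\delta_i(f)\,|w|^2.\end{aligned}$$
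The first term is absorbed by $w\cdot\tilde{\mathcal K}w$. Therefore
$$\dot H\le C\varepsilon^2\mathcal D(f)+C\dot\Theta H.$$

By (3), and because each $s_i$ has uniformly bounded oscillation over the states with forces in $\Omega$,
$$\int_0^t\mathcal D(f)\,d\tau\le\lambda^{-1}\big(S(x(t))-S(x(0))\big)\le Cn.$$
Since $H(0)=0$, Grönwall's inequality yields $H(t)\le C\varepsilon^2n\,e^{C\Theta(t)}$, which is the claim. ∎
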